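# On the rank of normalized disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Disjunctive cuts are usually separated under the standard normalization, which fixes the sum of the Farkas multipliers at one. Fischetti, Lodi and Tramontani observed that this favors cuts of low rank, provided the cuts are stored without rescaling. We prove a quantitative form of their observation for every mixed-integer linear program. Any cut obtained in this way from split disjunctions, in any number of rounds, is implied by the original constraints and normalized cuts of rank at most $k$ once its right-hand side is lowered by $1/(4(k+1))$. For elementary disjunctions the rate is best possible, and there is no such decay if cuts are multiplied by a fixed factor above one.

As a consequence, a most violated normalized cut *over all ranks* can be found within any fixed additive error in polynomial time for the elementary disjunctions of a mixed 0-1 program. For arbitrary splits, with bounded data and all multipliers normalized, quasi-polynomial time suffices, and it is necessary under the Exponential Time Hypothesis. Finally, we give set covering problems on which the standard normalization needs an almost exponentially small tolerance to close a constant fraction of the gap. On the same problems, polynomially many cuts under the Euclidean normalization, separated at suitable points with inverse-polynomial tolerance, close almost all of it.

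**Mathematics Subject Classification** 90C10 · 90C11 · 90C57 · 90C60

## 1 Introduction

Our object is the Mixed-Integer Linear Program (MIP)

$$\min\{cx : Ax\ge b,\ x_j\in\mathbb Z \text{ for } j\in J\},$$

where $A$ has rows $a_1,\dots,a_m\in\mathbb R^n$ and $P:=\{x:Ax\ge b\}$ is nonempty. We identify an inequality $\gamma x\ge\gamma_0$ with its *violation*, the affine function $g(x)=\gamma_0-\gamma x$. The original rows are thus $r_i(x)=b_i-a_ix$.

A *split* is a function $\eta(x)=\pi x-\pi_0$ with $(\pi,\pi_0)$ integer, $\pi\neq0$, and $\pi_j=0$ for $j\notin J$. It stands for the disjunction $\eta\le0$ OR $\eta\ge1$, and is *elementary* if $\pi$ is a unit vector. Given a system $h_i\le0$, the Cut Generating Linear Program (CGLP) maximizes $g(x^*)$, for a given point $x^*$, subject to

$$g=\sum_i u_ih_i+u_0\eta=\sum_i v_ih_i+v_0(1-\eta),\qquad u,v,u_0,v_0\ge0. \tag{1}$$

This cone is most often truncated by the Standard Normalization Condition (SNC) of Balas [1],

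$$\sum_i u_i+\sum_i v_i+u_0+v_0\le1. \tag{2}$$

Writing (2) as an inequality makes no difference when a violated cut exists.

Fischetti, Lodi and Tramontani [17] traced the success of (2) to its behavior over several rounds. A cut leaves the CGLP with small coefficients, so reusing it consumes much of the budget in (2), and high rank is penalized. They supported this explanation by multiplying each cut by 1,000 before storing it, which lowered the average gap closed from 56.9% to 46.8%. For set covering, on the other hand, they obtained better bounds with a scale-invariant Euclidean normalization. Their evidence for these effects is computational. In this paper we determine how strong the penalty is, what it buys, and what it costs.

Theoretical work on normalizations has mostly concerned a single CGLP: its bases [4], its dual [9], the facets it returns [13], and its conic version [21]. Bounds on the rank, in turn, generally depend on the instance. The split rank can be infinite [15], and it can equal the dimension in the 0-1 case [16]. For pure integer programs, Bhardwaj and Narayanan [7] recently bounded it by a polynomial in the input length. Approximation results with a constant number of rounds are known for special classes, such as covering problems [8] and 0-1 sets of bounded notch [6]. Exact separation of split cuts is strongly NP-hard already at rank one [10]. To our knowledge, no earlier result bounds the rank in terms of the normalization alone, or gives an approximation scheme for separating normalized cuts of unbounded rank.

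The remaining sections proceed as follows. Section 2 proves the main theorem: under (2), cuts of rank $k$ reproduce all cuts up to an additive error $1/(4(k+1))$, whatever the dimension and the data. Section 3 turns this into separation algorithms and gives matching hardness results. Section 4 separates the standard from the Euclidean normalization on a family of set covering problems.

## 2 How deep can a normalized cut be?

Fix a family $\mathcal D$ of splits. We allow some original rows to be declared *free*, meaning that their multipliers are left out of (2). Let $Z$ be the cone generated by the free rows, and let $R\supseteq P$ be the polyhedron they define. If there are none, then $Z=\{0\}$ and $R=\mathbb R^n$.

**Definition 1** (SNC cuts) An *SNC sequence* is a finite sequence $g_1,\dots,g_T$ in which each $g_t$ satisfies (1) and (2) for some $\eta\in\mathcal D$ and the system $r_1,\dots,r_m,g_1,\dots,g_{t-1}$. Its members are *SNC cuts*. As in [17], original rows have rank zero, and the rank of a cut is one plus the largest rank of a row with a positive multiplier.

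We do not ask that $g_t$ be optimal for any CGLP, so every choice of points, disjunctions and tie-breaking rules is covered. Declaring the variable bounds free also covers cuts that are computed on the support of $x^*$ and then lifted, or strengthened on the structural variables as in [3]. These operations change only the split and the multipliers of the bounds.

Let $C_k$ be the set of functions $h+\zeta$, where $\zeta\in Z$ and $h$ is a convex combination of $0$, non-free original rows, and SNC cuts of rank at most $k$. Put
$$F_k(x):=\sup\{h(x):h\in C_k\}\ge0.$$

Collecting terms in (1), each cut of an SNC sequence can be written as

$$g=Uh+\zeta+u_0\eta=Vh'+\zeta'+v_0(1-\eta),\qquad U+V+\tau\le1. \tag{3}$$

Here $\tau:=u_0+v_0$, $U,V\ge0$ and $\zeta,\zeta'\in Z$, while $h,h'$ are convex combinations of $0$, non-free rows and earlier cuts. Conversely, (3) with $h,h'\in C_{k-1}$ and nonnegative multipliers defines an SNC cut of rank at most $k$, because SNC sequences can be concatenated.

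If $\tau>0$, a weighted average and the difference of the two expressions in (3) give

$$g=\frac{v_0}{\tau}(Uh+\zeta)+\frac{u_0}{\tau}(Vh'+\zeta')+\frac{u_0v_0}{\tau}, \tag{4}$$

$$\tau\eta=(Vh'+\zeta')-(Uh+\zeta)+v_0. \tag{5}$$

### 2.1 Rank reduction

We first record the polyhedral structure of $C_k$.

**Lemma 2** *Let $\mathcal D$ be finite. Then $C_k$ is the projection of an explicit linear system with $(|\mathcal D|+2)^{O(k)}\cdot O(m+n)$ variables and constraints. Moreover, if an affine function $g$ satisfies $g\le F_k+\delta$ on $R$, then $g-\alpha\in C_k$ for some constant $\alpha\le\delta$.*

*Proof* Let $K_0$ be the cone of pairs $(\sum_iw_ir_i,\mu)$ with $w\ge0$ and $\sum_{i\text{ not free}}w_i\le\mu$. Let $K_k$ be the cone of pairs $(h_0+\sum_{\eta\in\mathcal D}g_\eta,\ \mu)$ such that $(h_0,\mu_0)\in K_0$ and

$$g_\eta=h_\eta+u_\eta\eta=h'_\eta+v_\eta(1-\eta),\qquad (h_\eta,U_\eta),\,(h'_\eta,V_\eta)\in K_{k-1},\qquad u_\eta,v_\eta\ge0,$$

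$$\mu_0+\sum_{\eta\in\mathcal D}(U_\eta+V_\eta+u_\eta+v_\eta)\le\mu.$$

By induction, the section of $K_k$ at level $\mu$ is $\mu C_k$ for $\mu>0$ and $Z$ for $\mu=0$. Indeed, let $\kappa=U_\eta+V_\eta+u_\eta+v_\eta$. If $\kappa>0$, then $g_\eta/\kappa$ is an SNC cut of rank at most $k$, and if $\kappa=0$, then $g_\eta\in Z$. Conversely, $K_k$ is a convex cone containing $K_0$ and the pair $(g,1)$ for each such cut $g$. Unfolding the recursion proves the first statement.

The function $F_k$ is finite on $R$, since there it is at most the maximum of $F_{k-1}$ and the functions $\eta\in\mathcal D$. As $C_k$ is a polyhedron, $F_k$ agrees on $R$ with the maximum of finitely many $h_1,\dots,h_p\in C_k$. The linear program
$$\max\{g(x)-t:\ x\in R,\ h_i(x)\le t\text{ for all }i\}$$
is feasible and has value $\alpha\le\delta$. By duality, $g-\alpha$ is a convex combination of the $h_i$ plus an element of $Z$. □

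Write $\varepsilon_k:=\dfrac1{4(k+1)}$.

**Theorem 3** *Let $g$ belong to an SNC sequence and let $k\ge0$. Then $g-\alpha\in C_k$ for some constant $\alpha\le\varepsilon_k$. This remains true if $C_k$ is built only from those splits that occur in the sequence with $u_0+v_0>\varepsilon_k$.*

*Proof* Define $C_\ell$ and $F_\ell$ with respect to the finite family $\mathcal D'$ of splits described in the last sentence. By Lemma 2 it suffices to show, for $\ell=0,\dots,k$, that all cuts of the sequence are at most $F_\ell+\varepsilon_\ell$ on $R$.

Take the smallest $\ell$ for which this fails, and a point $x\in R$ where it fails. Let $\sigma$ be the largest value at $x$ of a cut of the sequence, so that
$$\sigma>F_\ell(x)+\varepsilon_\ell\ge\varepsilon_\ell. \tag{6}$$
Let $g$ now be the first cut attaining $\sigma$. Write it as in (3) and put $f=\eta(x)$.

By the choice of $g$ we have $h(x),h'(x)<\sigma$, and also $\zeta(x),\zeta'(x)\le0$. Hence $U,V<1$ and
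$$\sigma(1-U)\le u_0f,\qquad \sigma(1-V)\le v_0(1-f). \tag{7}$$
In particular $0<f<1$. Adding the two inequalities and using $U+V\le1$ gives $\tau\ge\sigma>\varepsilon_k$. Thus $\eta\in\mathcal D'$.

Set $L:=(1-f)(1-U)+f(1-V)\in(0,1]$. Combine the inequalities (7) with weights $1-f$ and $f$. Since $\tau\le1-U-V\le(1-U)(1-V)$, the arithmetic-geometric mean inequality yields
$$\sigma L\le f(1-f)\tau\le(1-f)(1-U)\cdot f(1-V)\le L^2/4.$$
Therefore
$$L\ge4\sigma. \tag{8}$$
For $\ell=0$ this contradicts (6), so $\ell\ge1$.

By the minimality of $\ell$ and Lemma 2, there are constants $\alpha,\alpha'\le\varepsilon_{\ell-1}$ such that $h-\alpha$ and $h'-\alpha'$ lie in $C_{\ell-1}$. We tilt $g$ so as to absorb these two errors. Define
$$\hat g:=g-U\alpha(1-\eta)-V\alpha'\eta,\qquad \theta:=U\alpha-V\alpha'.$$
From (3),
$$\hat g=U(h-\alpha)+\zeta+(u_0+\theta)\eta=V(h'-\alpha')+\zeta'+(v_0-\theta)(1-\eta). \tag{9}$$

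The sum of the multipliers has not changed. If $u_0+\theta$ and $v_0-\theta$ are both nonnegative, then $\hat g\in C_\ell$. If one of them is negative, the corresponding expression in (9) and $0<f<1$ give $\hat g(x)\le F_{\ell-1}(x)$. In both cases $\hat g(x)\le F_\ell(x)$. Using (8) and (6),

$$\sigma-F_\ell(x)\le U\alpha(1-f)+V\alpha'f\le\varepsilon_{\ell-1}(1-L)<\varepsilon_{\ell-1}(1-4\varepsilon_\ell)=\varepsilon_\ell .$$

This contradicts (6). □

Let $P^{(k)}$ be the $k$-th closure of $P$ with respect to $\mathcal D$. That is, $P^{(0)}=P$, and $P^{(k)}$ is obtained from $P^{(k-1)}$ by adding all its disjunctive cuts for all splits in $\mathcal D$.

**Corollary 4** *(i) No SNC cut is violated by more than $\varepsilon_k$ at a point of $P^{(k)}$.*

*(ii) Suppose $A,b,c\ge0$ and the system contains $x\ge0$. Add any number of SNC cuts, each violated by at least $\varepsilon>\varepsilon_k$ at some point of $P$. The resulting LP value is at most $(1-\varepsilon_k/\varepsilon)^{-1}\inf\{cx:x\in P^{(k)}\}$.*

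*Proof* Part (i) holds because all members of $C_k$ are valid for $P^{(k)}$. For (ii), induction shows that every SNC cut $\gamma x\ge\gamma_0$ has $\gamma\ge0$; use (4), or (3) when $\tau=0$. The added cuts therefore have $\gamma_0\ge\varepsilon$. For $x\in P^{(k)}$, part (i) gives $\gamma x\ge(1-\varepsilon_k/\varepsilon)\gamma_0$. Hence $x/(1-\varepsilon_k/\varepsilon)$ satisfies the added cuts, and it also lies in $P$. □

### 2.2 Scaling matters

In a *$\phi$-scaled* sequence, each cut satisfying (1) and (2) is multiplied by $\phi$ before it joins the system. The experiment in [17] has $\phi=1000$. The next example is based on a polytope familiar from the study of matrix cuts [14].

*Example 1* Let $k\ge1$ and $n=2k$. Take integer variables, elementary splits, no free rows, and the system
$$2\sum_jx_j\ge1,\qquad nx_j\ge0,\qquad -x_j\ge-1\qquad(j=1,\dots,n).$$

For $0\le\ell<s\le n$, every point with $s$ coordinates equal to $f=1/(2s-\ell)$ and the others zero lies in $P^{(\ell)}$. This is clear for $\ell=0$. For $\ell\geq1$ and any $j$ in the support, the point equals $fe_j+(1-f)x'$, where $e_j$ is integer feasible, $x'_j=0$, and $x'$ is such a point for $(s-1,\ell-1)$. In particular $x^*=\frac1{3k}\mathbf 1$ lies in $P^{(k)}$.

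Let $p_j=1-\sum_{i\le j}x_i-2\sum_{i>j}x_i$. Then $p_0$ is an original row, $p_n(x^*)=1/3$, and
$$p_j=p_{j-1}+x_j=\Big(-\sum_{i<j}x_i-2\sum_{i>j}x_i\Big)+(1-x_j).$$
The large bracket is a combination of the rows $-nx_i$ with total weight less than 2. So if $p_{j-1}/\kappa$ is in the system, then $p_j/(\kappa+4)$ satisfies (1) and (2).

For $\phi=1$ we reach the SNC cut $p_n/(4n+1)$, violated at $x^*$ by $1/(24k+3)$. Thus Theorem 3 is tight up to a factor 6.

For $\phi>1$, put $\kappa=\max\{1,4/(\phi-1)\}$, so that $\kappa+4\le\phi\kappa$. Then every $p_j/\kappa$ with $j\geq 1$ can be stored. The last one is violated at $x^*\in P^{(k)}$ by $1/(3\kappa)$, independently of $k$. □

### 2.3 Comments

The error in Theorem 3 is measured in the scale in which the CGLP returns its cuts, that is, in units of the CGLP objective. Cuts of high rank can certainly be generated. The theorem says that whatever they achieve beyond rank $k$ is worth at most $\varepsilon_k$ in that objective. Example 1 shows that the usual practice $\phi=1$ is the largest scaling for which a statement of this kind holds on all instances.

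## 3 Separating all ranks at once

For $x^*\in P$, define
$$\nu(x^*):=\sup\{g(x^*):g\text{ is an SNC cut}\}.$$
Neither the length of the sequence nor its rank is restricted, and $\mathcal D$ may be infinite. By Corollary 4, $0\le\nu(x^*)\le1/4$.

### 3.1 Approximation schemes

Theorem 3 takes care of the rank. It also says that only splits with a large value of $u_0+v_0$ matter. We list these by Maurey's sampling argument; see Barman [5] for this technique and other algorithmic uses of it.

**Lemma 5** *Suppose that no row is free, $|a_{ij}|\le\Delta$ and $|b_i|\le\Delta n$, where $\Delta\ge1$. Given $\delta\in(0,1)$, one can enumerate a list of $\exp(O(\Delta^2\delta^{-2}\log2m\,\log2n))$ splits that contains every split occurring with $u_0+v_0>\delta$ in any SNC sequence.*

*Proof* By (3), (4) and induction, all SNC cuts lie in the convex hull of $r_1,\dots,r_m$ and the constants $0$ and $1$. If $\tau>\delta$, then (5) places $\delta\eta$ in the convex hull of $\pm r_1,\dots,\pm r_m,\pm1$. Hence $|\pi_0|\le\Delta n/\delta$, and $\pi$ is the mean of a random vector with values in $\{0,\pm a_1/\delta,\dots,\pm a_m/\delta\}$.

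Average $s$ independent copies of this vector. By Hoeffding's inequality, a given coordinate of the average differs from that of $\pi$ by $1/2$ or more with probability at most $2\exp(-s\delta^2/(8\Delta^2))$. Let $s$ be the least integer above $8\Delta^2\delta^{-2}\ln2n$. Then some outcome is at distance less than $1/2$ from $\pi$ in every coordinate, and rounding it gives the integer vector $\pi$.

It is therefore enough to round each of the at most $(2m+1)^s$ possible averages, pair it with every integer $\pi_0$ in the above range, and keep the pairs that are splits. □

**Theorem 6** *Given a rational MIP, a rational $x^*\in P$ and $\varepsilon\in(0,1/4]$, one can compute an SNC cut $g$ with $g(x^*)\ge\nu(x^*)-\varepsilon$, together with its derivation. The running time is a polynomial in the input length multiplied by*

*(i) $(|\mathcal D|+2)^{O(1/\varepsilon)}$, if $\mathcal D$ is finite and given explicitly;*

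*(ii) $\exp(O(\Delta^2\varepsilon^{-3}\log2m\,\log2n))$, if $\mathcal D$ consists of all splits and the hypotheses of Lemma 5 hold.*

*Proof* Let $k=\lceil1/(4\varepsilon)\rceil-1$, so that $\varepsilon/2\le\varepsilon_k\le\varepsilon$. Build $C_k$ from $\mathcal D$ in case (i), and from the list of Lemma 5 with $\delta=\varepsilon_k$ in case (ii). Theorem 3 gives $F_k(x^*)\ge\nu(x^*)-\varepsilon$.

Compute $F_k(x^*)$ by linear programming over the system of Lemma 2. If it is zero, return $g=0$. Otherwise the optimal solution displays explicitly derived SNC cuts, combined with weights of sum at most one, plus a nonnegative combination of original rows. These rows are nonpositive at $x^*$, so one of the cuts has violation at least $F_k(x^*)$. □

For the lift-and-project cuts of a mixed 0-1 program we have $|\mathcal D|\le n$. Case (i) is then an additive polynomial-time approximation scheme, with no assumption on the size of the coefficients.

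### 3.2 Can one do better?

For fixed $\Delta$ and $\varepsilon$, the factor in case (ii) is $(mn)^{O(\log mn)}$. We show that the order of this exponent is optimal. We use the fact that, under the Exponential Time Hypothesis (ETH), 3-colorability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [20]. The first step bounds $\nu$ at a half-integral point where all rows are tight.

**Lemma 7** *Suppose that no row is free, $Ax^*=b$, and $2x^*$ is integer. Suppose also that $\|\lambda\|_1\ge3/2$ whenever $\pi=\lambda A$ is integer, vanishes outside $J$, and has $\pi x^*\notin\mathbb Z$. Then $\nu(x^*)\le1/10$.*

*Proof* We show by induction that each SNC cut can be written as $\sum_iw_ir_i+\beta$ with $w\ge0$, $\beta\ge0$ and
$$10\beta\le1,\qquad\|w\|_1+5\beta\le1. \tag{10}$$
Since $\beta$ is the value of the cut at $x^*$, this suffices. The property holds for $0$ and for the original rows, and it is preserved by convex combinations.

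In (3), write $Uh=\sum_iw^0_ir_i+\beta_0$ and $Vh'=\sum_iw^1_ir_i+\beta_1$, and let $m_0=\|w^0\|_1$, $m_1=\|w^1\|_1$. By induction,
$$\max\{10\beta_0,\ m_0+5\beta_0\}\le U,\qquad\max\{10\beta_1,\ m_1+5\beta_1\}\le V.$$
The case $\tau=0$ is immediate, so let $p=u_0/\tau$. By (4) we may take $w=(1-p)w^0+pw^1$, and then $\beta\ge0$. Evaluating (3) at $x^*$ gives
$$\beta=\beta_0+u_0f=\beta_1+v_0(1-f),\qquad f=\eta(x^*)\in\tfrac12\mathbb Z.$$

If $f\le0$, then $\beta\le\beta_0$ and $\|w\|_1\le m_0+m_1$, and (10) follows. The case $f\ge1$ is symmetric.

Let $f=1/2$. By (5), $\tau\pi=(w^0-w^1)A$, so $m_0+m_1\ge\frac32\tau$. Equivalently, $\frac52\tau\le m_0+m_1+\tau$. Hence
$$10\beta=5\beta_0+5\beta_1+\tfrac52\tau\le U+V+\tau\le1.$$
By symmetry we may assume $p\le1/2$, and then
$$\|w\|_1+5\beta=(1-p)m_0+pm_1+5\beta_0+\tfrac52p\tau\le m_0+5\beta_0+2pm_1+p\tau\le1.\qquad\square$$

The reduction uses the classical fact that an idempotent measure of small norm comes from a coset (see Saeki [24]). We prove the variant we need.

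**Theorem 8** *Let $\mathcal D$ consist of all splits and let no row be free. Under ETH, no algorithm distinguishes $\nu(x^*)\ge1/8$ from $\nu(x^*)\le1/10$ in time $(mn)^{o(\log mn)}$, even if all $a_{ij}=\pm1$ and all $b_i=1/2$.*

*Proof* Take a graph with $d^2$ vertices, $d\ge2$, adding isolated vertices if necessary. Divide the vertices into $d$ blocks of size $d$. Encode the 3-colorings of a block by vectors of $\mathbb F_2^{2d}$, with two bits per vertex.

Let $G=\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2^{2d}\times\mathbb F_2^{2d}$. Call $q=(s,s',y,y')\in G$ *admissible* if

- (a) $s=0$ implies $y=0$, $s'=0$ implies $y'=0$, and $s=s'$ implies $y=y'$;
- (b) whenever $(s,s')=(e_i,e_j)$ with $i\ne j$, the pair $(y,y')$ encodes a proper 3-coloring of the subgraph induced by blocks $i$ and $j$.

The MIP has a variable $x_\chi$ for each character $\chi:G\to\{\pm1\}$, and a row
$$\sum_\chi\chi(q)\,x_\chi\ge\tfrac12$$
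for each admissible $q$. The variable $x_\chi$ is continuous if $\chi$ is nontrivial and depends only on $(s,s')$. All other variables are integer. Let $x^*$ be $1/2$ at the trivial character and zero elsewhere, so that $Ax^*=b$. Since $m,n\le2^{6d}$, it remains to show that the two cases of the theorem correspond to 3-colorable and non-3-colorable graphs.

Suppose the graph has a proper 3-coloring. Let $T$ be the linear map sending $e_i$ to the code of block $i$. The subgroup $S=\{(s,s',Ts,Ts')\}$ consists of admissible elements. Let $\lambda$ be the uniform distribution on $S$. Then $\pi=\lambda A$ is the indicator vector of the characters trivial on $S$. It vanishes on the continuous variables, because $S$ projects onto all pairs $(s,s')$. So $\eta=\pi x$ is a split, with $\eta(x^*)=1/2$ and $\sum_q\lambda_qr_q=\frac12-\eta$. The identity
$$\tfrac12\sum_q\lambda_qr_q+\tfrac14\eta=\tfrac14(1-\eta)$$
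defines an SNC cut with violation $1/8$.

Conversely, suppose $\nu(x^*)>1/10$. By Lemma 7 there is $\lambda\in\mathbb R^G$, supported on admissible elements, with $\|\lambda\|_1<3/2$ and the following properties. The numbers $\pi_\chi=\sum_q\lambda_q\chi(q)$ are integers, they vanish on the continuous variables, and the one at the trivial character is odd. Thus $\pi_\chi\in\{0,\pm1\}$ for all $\chi$. After a change of sign we have $\lambda(G)=1$, so the negative entries of $\lambda$ sum to more than $-1/4$.

Let $\Gamma=\{\chi:\pi_\chi\ne0\}$. For $\chi\in\Gamma$ put $B_\chi=\{q:\chi(q)\ne\pi_\chi\}$. From $1=\pi_\chi^2=1-2\lambda(B_\chi)$ we get $\lambda(B_\chi)=0$. Hence, for $\chi,\psi\in\Gamma$,
$$\pi_\chi\pi_\psi\pi_{\chi\psi}=1-2\lambda(B_\chi\triangle B_\psi)=1+4\lambda(B_\chi\cap B_\psi)>0.$$
So $\Gamma$ is a group and $\chi\mapsto\pi_\chi$ is multiplicative on it. By Fourier inversion, $\lambda$ is the uniform distribution on the affine subspace
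$$S=\{q:\chi(q)=\pi_\chi\text{ for all }\chi\in\Gamma\}.$$
In particular, all elements of $S$ are admissible.

Since $\pi$ vanishes on the continuous variables, the marginal of $\lambda$ on $(s,s')$ is uniform. Therefore $S$ contains the graph of an affine map $(s,s')\mapsto(y,y')$ defined on all pairs. By (a), this map is $(s,s')\mapsto(Ts,Ts')$ for a single linear map $T$. By (b), the vectors $Te_1,\dots,Te_d$ encode a proper 3-coloring. □

Case (i) of Theorem 6, for its part, does not survive the slightest upward scaling. Let $\nu_\phi(x^*)$ be the supremum of the violations of the cuts stored in $\phi$-scaled sequences.

**Proposition 9** *Fix $\phi>1$. For pure 0-1 programs with elementary splits, no free rows, and integer data of absolute value at most 2, it is NP-hard to distinguish $\nu_\phi(x^*)=0$ from $\nu_\phi(x^*)\ge(\phi-1)/2$.*

*Proof* We reduce from 2-colorability of 3-uniform hypergraphs [22]. Take a binary variable for each vertex and the rows $1\le\sum_{j\in E}x_j\le2$ for each edge $E$. Add a binary variable $x_0$ with the row $x_0\le0$. Let $x^*_0=0$ and let all other coordinates of $x^*$ be $1/2$.

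If a coloring exists, then $x^*$ is the midpoint of it and its complement, so $\nu_\phi(x^*)=0$. Otherwise, by sequential convexification [2], finitely many elementary cuts make the system infeasible. Any finite derivation can be scaled to satisfy (2), so by Farkas' Lemma some constant function $\beta>0$ can be stored. The identity
$$\frac1{1+2\beta}\cdot\beta=\frac\beta{1+2\beta}\,x_0+\frac\beta{1+2\beta}\,(1-x_0)$$
has the form (1) with $\eta=x_0$, and its multipliers sum to one. So $\phi\beta/(1+2\beta)$ can be stored next. The iterates of this map tend to $(\phi-1)/2$. □

## 4 Low rank has a price: set covering

The Euclidean Normalization (EN) of [17] replaces (2) by
$$\sum_i\|h_i\|(u_i+v_i)+\|\pi\|(u_0+v_0)=1, \tag{11}$$
where $\|h\|$ is the Euclidean norm of the linear part of $h$. It carries no rank penalty. We compare the two normalizations when a cut is accepted only if its violation reaches a tolerance. In the instances below all original rows have norm between 1 and 3, so for elementary splits the two scales initially agree within a factor 3.

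**Theorem 10** *There are a constant $c_0>0$ and, for infinitely many $n$, an unweighted set covering problem with $n$ binary variables, $O(n)$ covering rows of at most nine nonzeros each, LP value $n/2$ and optimal value $n/2+1$, such that the following hold.*

*(i) Allow all splits and any set of free rows, and let $\varepsilon>0$. Adding all SNC cuts that are violated by at least $\varepsilon$ somewhere in $[0,1]^n$ raises the LP value by at most $n^2\,2^{-c_0n/\log n}/\varepsilon$.*

*(ii) There is a rule for choosing a point of the current relaxation and an elementary split such that, whichever optimal solutions the CGLP with (11) returns, $O(n^2\log n)$ cuts raise the LP value by at least $1-1/n$. Each cut has violation $\Omega(n^{-4})$ at the chosen point.*

The points in (ii) are centroids rather than LP optima, and the statement counts cuts rather than running time. Part (i) holds for every choice of points.

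### 4.1 The instances

Take an acyclic digraph with $N$ vertices, in-degrees at most two, and a distinguished vertex. Its *pebbling formula* has a Boolean variable for each vertex. For each vertex there is a clause saying that it is true if all its predecessors are true. One more clause says that the distinguished vertex is false. The formula is unsatisfiable.

The *depth* of a partial assignment $\rho$ is the least depth of a decision tree that, starting from $\rho$, queries variables until some clause is falsified. If this depth is at least $\ell+1\geq 1$, then $\rho$ falsifies no clause, and each unassigned variable has a value that leaves depth at least $\ell$. We use the following known result: for infinitely many $N$ there is such a digraph for which the empty assignment has depth $d=\Omega(N/\log N)$. This is the resolution depth bound of Urquhart [25], based on the graphs of Paul, Tarjan and Celoni [23]; see also Chan [11].

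Replace each variable by the parity of three new *bits*, with odd meaning true. For each clause, and each assignment of its at most nine bits that falsifies it, write the clause excluding that assignment. The covering problem has a binary variable for each of the $n=6N$ literals. It minimizes their sum subject to $0\le x\le\mathbf 1$ and
$$x_p+x_{\bar p}\ge1\ \text{ for each bit }p,\qquad x(C):=\sum_{j\in C}x_j\ge1\ \text{ for each new clause }C.$$

The point $\hat x=\frac12\mathbf 1$ is LP optimal, with value $n/2$. A cover of that size would be a satisfying assignment, so none exists. Making all parities odd, and taking both literals of one bit of the distinguished vertex, gives a cover of size $n/2+1$. Each covering row has at least two nonzeros, so $\mathbf 1$ and all points $\mathbf 1-e_j$ are feasible.

### 4.2 The standard normalization

Half-integral points are a classical tool for rank lower bounds [12, 16], and parity substitution is used for that purpose in [18]. Here we add the observation that, under (2), each level of such an argument halves the violation.

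*Proof of Theorem 10(i)* Define $H_\ell$ as the set of points obtained as follows. Choose a partial assignment $\rho$ of depth at least $\ell+1$. Give the bits of each assigned vertex 0-1 values with the parity prescribed by $\rho$, with $x_{\bar p}=1-x_p$. Set all other coordinates to $1/2$. Then $H_\ell\subseteq P$: a clause either contains three literals of value $1/2$, or is fully assigned and satisfied.

We claim that every SNC cut satisfies
$$g\le2^{-\ell-2}\ \text{ on }H_\ell\qquad\text{for all }\ell\ge0. \tag{12}$$
For $\ell=0$ this is Corollary 4(i). For $\ell\ge1$ we use induction along the sequence. Write $g$ as in (3), and let $x\in H_\ell$. If $\eta(x)\le0$ or $\eta(x)\ge1$, then one of the two expressions in (3) gives the claim.

Otherwise $\eta(x)=1/2$, so some bit $p$ of an unassigned vertex has $\pi_p\ne\pi_{\bar p}$. Replacing $(x_p,x_{\bar p})$ by $(1,0)$ and by $(0,1)$ gives two points with midpoint $x$. We can name them $x^0,x^1$ so that $\eta(x^0)\le0$ and $\eta(x^1)\ge1$.

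Choose a value of this vertex that leaves depth at least $\ell$. In each of $x^0$ and $x^1$, the two remaining bits of the vertex can be completed to that parity in two complementary ways. Thus $x^0$ and $x^1$ are midpoints of points of $H_{\ell-1}$. By (3) and induction,
$$g(x)=\tfrac12g(x^0)+\tfrac12g(x^1)\le\tfrac12(U+V)\,2^{-\ell-1}\le2^{-\ell-2}.$$
This proves (12). Since $\hat x\in H_{d-1}$, we obtain $g(\hat x)\le2^{-d-1}$.

Now suppose $g(y)\ge\varepsilon$ for some $y\in[0,1]^n$. As $g$ is nonpositive at $\mathbf 1$ and at each $\mathbf 1-e_j$,
$$\varepsilon\le g(\mathbf 1)+\sum_j(1-y_j)\big(g(\mathbf 1-e_j)-g(\mathbf 1)\big)\le-n\,g(\mathbf 1).$$
Put $\theta=\min\{1,\,n2^{-d-1}/\varepsilon\}$. The point $(1-\theta)\hat x+\theta\mathbf 1$ lies in $P$ and satisfies all such cuts. Its value is $n/2+\theta n/2$, and $d=\Omega(n/\log n)$. □

### 4.3 The Euclidean normalization

We cannot prescribe which cut the CGLP returns. The next lemma gets around this with the classical center-of-gravity method. Let $\omega=1/(200n^2)$, and let $Q$ denote the current relaxation.

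**Lemma 11** *Let $t$ be affine with $|t|\le4n$ on $[0,1]^n$, and let $\delta\in[0,1]$. Suppose that $t-x_j\le\delta$ and $t-(1-x_j)\le\delta$ on $Q$. Then $O(n\log n)$ optimal EN cuts for the split $\eta=x_j$, separated at suitable points and each with violation $\Omega(n^{-4})$, enforce $t\le\delta+2\omega$.*

*Proof* The simplex spanned by $\mathbf 1$ and the points $\mathbf 1-e_i$ contains the ball $B$ of radius $1/(2n)$ centered at $x^\circ=(1-\frac1{2n})\mathbf 1$. Hence every row $h_i$ of $Q$ satisfies $\|h_i\|\le-2n\,h_i(x^\circ)$.

By Farkas' Lemma, an affine function $a$ that is nonpositive on $Q$ equals $\sum_iu_ih_i$ for some $u\ge0$; negative constants are supplied by the variable bounds. These multipliers satisfy $\sum_iu_i\|h_i\|\le2n|a(x^\circ)|$. Apply this to the first bracket on each side of
$$t-\delta=(t-\delta-x_j)+x_j=(t-\delta-1+x_j)+(1-x_j).$$
We obtain a solution of (1) for which the left-hand side of (11) is $O(n^2)$. Consequently, at any point with $t\ge\delta+\omega$, an optimal EN cut has violation $\Omega(\omega/n^2)=\Omega(n^{-4})$. This remains true as cuts are added.

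As long as some $y\in Q$ has $t(y)>\delta+2\omega$, separate the centroid of $K=Q\cap\{t\ge\delta+\omega\}$. By Grünbaum's theorem [19], a halfspace that excludes the centroid retains at most a fraction $1-1/e$ of the volume of $K$. On the other hand, $K\subseteq[0,1]^n$ contains the ball $y+\frac\omega{8n}(B-y)$, whose volume is $n^{-O(n)}$. So the process stops after $O(n\log n)$ cuts. □

*Proof of Theorem 10(ii)* Let
$$W=\sum_p(x_p+x_{\bar p}-1)=\sum_jx_j-\frac n2,$$
and for a clause $C$ with at most nine literals let $t_C=1-x(C)-W$. Say that $C$ *holds with error $\delta$* if $t_C\le\delta$ on $Q$. The clauses of the instance hold with error zero. If a clause holds with error $\delta$, so does every clause containing it.

Suppose that $C\cup\{p\}$ and $C\cup\{\bar p\}$ hold with error $\delta$, where $p,\bar p\notin C$. This means $t_C-x_p\le\delta$ and $t_C-x_{\bar p}\le\delta$. The function $t'=t_C-(1-x_p)$ satisfies, on $Q$,
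$$t'-x_{\bar p}\le\delta,\qquad t'-(1-x_{\bar p})=(x_p+x_{\bar p}-1)-W-x(C)\le0.$$
Lemma 11 for the split $x_{\bar p}$ enforces $t'\le\delta+2\omega$. A second application, to $t_C$ and the split $x_p$, makes $C$ hold with error $\delta+4\omega$. Call this operation a *merge*.

Process the vertices in topological order. For each vertex we obtain the four clauses that exclude the even assignments of its bits. Let $C$ be one of them, and extend it by one literal for each of the at most six bits of the predecessors. Every such extension either contains a clause already obtained for a predecessor, or is a clause of the instance. Hence at most 63 merges yield $C$.

At the distinguished vertex all eight clauses on its three bits are then available, and seven more merges yield the empty clause. There are at most $252N+7\le50n$ merges in all, so the error never exceeds $50n\cdot4\omega=1/n$. For the empty clause this reads $W\ge1-1/n$ on $Q$. The number of cuts is $O(n^2\log n)$. □

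With tolerance $\varepsilon=2^{-c_0n/(2\log n)}$, the standard normalization therefore closes a vanishing fraction of the gap on these instances, however many rounds and whichever splits are used. The cause is the same rank penalty that makes Theorem 6 possible.
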